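\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark:} }

\title{Taveneaux's axioms determine prefix-free complexity up to $O(\alpha^*)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Taveneaux~\cite{Tav11} transposed Shen's four axioms for plain complexity to prefix-free complexity $\K$. He showed that they are also satisfied by $\K+\alpha^*$, where $\alpha^*$ counts iterations of the inverse busy beaver function. We prove that this counter-example is the largest possible, up to a constant factor in front of $\alpha^*$: every function satisfying the four axioms (upper semicomputability, stability under partial computable maps, the length bound and Chaitin's counting bound) lies between $\K-O(1)$ and $\K+O(\alpha^*+1)$. We then show that every such function equals $\K+\beta+O(\log(\beta+2))$, where $\beta$ is non-decreasing and $\K+\beta$ itself satisfies the axioms. This error term is optimal up to a constant factor. The exact form of the counting bound matters: if $O(2^{n-b})$ is relaxed by a factor polylogarithmic in $b$, the gap can reach $\log\log |x|-O(1)$ on infinitely many strings $x$.
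\end{abstract}

\section{Introduction}

Plain Kolmogorov complexity $\C$ is defined through an optimal machine, but it can also be recognized from its behaviour. Shen~\cite{She82} proved that, up to additive constants, it is the only upper semicomputable function that does not increase under partial computable maps, is bounded by the length, and is at most $n$ on only $O(2^n)$ strings.

Taveneaux~\cite{Tav11} examined the corresponding system for prefix-free complexity $\K$. There the last two axioms are replaced by the bound $\K(x)\le |x|+\K(|x|)+O(1)$ and by Chaitin's counting theorem. We call a function that satisfies this system a \emph{model}. Taveneaux found a model at unbounded distance from $\K$, namely $\K+\alpha^*$. Here $\alpha$ is Solovay's inverse busy beaver function, and $\alpha^*$ is obtained from $\alpha$ as $\log^*$ is obtained from $\log$. The gap $\alpha^*$ grows more slowly than every computable non-decreasing unbounded function. Do the axioms really fail by so little, or can a better construction produce a large gap?

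Classical results leave plenty of room. Solovay's formula relating $\C$ and $\K$ bounds the gap by $O(\log\log n)$ on strings of length $n$, and we know of no better bound in the literature. In Section~\ref{sec:upper} we show that the gap is always $O(\alpha^*)$. So the function that Taveneaux built for his proof is the exact order of the error in his system. The bound comes from the counting axiom, although that axiom looks like a lower bound. If it is slightly relaxed, the gap $\log\log n$ does occur. We also find that Kraft's inequality and subadditivity, which~\cite{Tav11} considers as further axioms, follow from the other four.

In Section~\ref{sec:models} we describe all the models. Taveneaux's method is to add to $\K$ a function $\beta$ with a short list of properties. We prove that every model arises in this way, up to an error logarithmic in $\beta$. We also construct a model for which an error of this order cannot be avoided.

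Apart from~\cite{Tav11}, the closest earlier work concerns Solovay functions. By~\cite{BD09,HKM09}, an upper semicomputable $f:\N\to\N$ with $\sum_x 2^{-f(x)}<\infty$ is infinitely often within a constant of $\K$ exactly when this sum is Martin-L\"of random. Section~\ref{sec:models} borrows a technique from that area, the matching of increments due to Ku\v{c}era and Slaman~\cite{KS01}, in the form given in~\cite[Sections 5 and 6]{BS12}.

Strings and natural numbers are identified through the length-lexicographic order. The symbol $|x|$ always means length, so $|x|=\lfloor\log(x+1)\rfloor$, and $\#$ means cardinality. We use a computable pairing bijection with $\langle x,y\rangle\ge\max(x,y)$, and write $f(x,y)$ for $f(\langle x,y\rangle)$. We fix an optimal prefix-free machine $\U$, with conditional version $\U(p,y)$. The finite sets $\emptyset=P_0\subseteq P_1\subseteq\cdots$ are a computable enumeration of the halting (unconditional) programs. Two standard results are used repeatedly (see~\cite{DH10}).
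\begin{itemize}
\item[\textbullet] \emph{Coding theorem.} If $\nu(x|y)\geq 0$ is lower semicomputable and $\sum_x\nu(x|y)$ is bounded independently of $y$, then $\K(x|y)\le-\log\nu(x|y)+O(1)$.
\item[\textbullet] \emph{Symmetry of information.} $\K(x,y|z)=\K(x|z)+\K(y|x,\K(x|z),z)+O(1)$.
\end{itemize}

As in~\cite{Tav11}, let $\alpha(n)=\min\{\K(i):i>n\}$. This function is non-decreasing, unbounded and upper semicomputable, and $\alpha(n)\le\K(n)+O(1)\le 2|n|+O(1)$. Let $n_\alpha$ be the largest $n$ with $\alpha(n)\ge n$, let $\alpha^{(r)}$ be the $r$-th iterate of $\alpha$, and put
$$\alpha^*(n)=\min\{r:\alpha^{(r)}(n)\le n_\alpha\}.$$
The relation $\alpha^{(r)}(y)\le u$ is computably enumerable (c.e.) in $r,y,u$. Indeed, it holds exactly when there are $y=y_0,y_1,\dots,y_r$ with $\alpha(y_i)\le y_{i+1}$ and $y_r\le u$. Hence $\alpha^*$ is upper semicomputable. It is also non-decreasing and unbounded, and $\alpha^*(n)=\alpha^*(\alpha(n))+1$ for $n>n_\alpha$.

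\section{An upper bound for all models}\label{sec:upper}

A \emph{model} is a function $\A:\N\to\N$ with the following properties.
\begin{enumerate}
\item Semicomputability: $\A$ is upper semicomputable.
\item Stability: for each partial computable $f$ there is $c_f$ such that $\A(f(x))\le \A(x)+c_f$ on the domain of $f$.
\item Length bound: $\A(x)\le|x|+\A(|x|)+O(1)$.
\item Counting: $\#\{x:|x|=n,\ \A(x)\le n+\A(n)-b\}=O(2^{n-b})$ for all $n,b\in\N$.
\end{enumerate}
These are the axioms of~\cite[Theorem 3]{Tav11}, with Kraft's inequality left out. They hold for $\K$, and also for $\K(\cdot|z)$ with constants independent of $z$.

\begin{theorem}\label{thm:upper}
For every model $\A$ there is a constant $c$ such that, for all $x$,
$$\K(x)-c\le \A(x)\le \K(x)+c\,\alpha^*(x)+c.$$
\end{theorem}

\rem Taveneaux's argument shows that $\K+c\,\alpha^*$ is a model for every $c\in\N$ (see Lemma~\ref{lem:slow}), so the upper bound is optimal. Moreover, for fixed $c$ and $r$ we have $c\,\alpha^*\le\alpha^{(r)}+O(1)$, and $\alpha\le h+O(1)$ for every computable non-decreasing unbounded $h$~\cite[Lemma 1]{Tav11}. So every model satisfies $\A\le \K+h+O(1)$ for all such $h$.

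\medskip

We fix a model $\A$, together with computable approximations $\A_t(x)$ that are non-increasing in $t$ and converge to $\A(x)$. Constants may depend on $\A$. Induction on $x$ in the length bound gives
\begin{equation}\label{eq:crude}
\A(x)\le 2|x|+O(1).
\end{equation}
We use the counting axiom in the form
\begin{equation}\label{eq:count}
\#\{x:|x|=n,\ \A(x)\le k\}\le 2^{k-\A(n)+O(1)},
\end{equation}
which is trivial when $k>n+\A(n)$. Read from right to left, this is an upper bound on $\A(n)$. To show that $\A(n)$ is small, it suffices to exhibit many strings of length $n$ on which $\A$ is small. The first two lemmas do this.

\begin{lemma}\label{lem:bounded}
Let $g$ be partial computable. If $g(x)$ is defined and $\K(y|x)\le g(x)$, then
$$\A(x,y)\le \A(x)+\K(y|x)+O(1),$$
where the constant depends on $g$ but not on $x$ or $y$.
\end{lemma}

\begin{proof}
Define a partial computable $f$ as follows. On input $z$, write the number $|z|$ as a pair $\langle x,N\rangle$ and search for a prefix $p$ of $z$ such that $\U(p,x)$ halts. There is at most one. If it exists and $\U(p,x)=y$, output $z$ padded with zeros to length $\langle |z|,y\rangle$.

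Now take $x,y$ as in the statement, and put $m=\langle x,g(x)\rangle$ and $n=\langle m,y\rangle$. Let $p$ be a shortest program for $y$ given $x$, so that $|p|\le m$. The function $f$ sends the $2^{m-|p|}$ extensions of $p$ of length $m$ to distinct strings of length $n$. By the length bound and stability, $\A\le m+\A(m)+O(1)$ on these strings. So (\ref{eq:count}) gives
$$2^{m-|p|}\le 2^{m+\A(m)-\A(n)+O(1)},$$
that is, $\A(n)\le \A(m)+|p|+O(1)$. By stability, $\A(x,y)\le \A(n)+O(1)$ and $\A(m)\le \A(x)+O(1)$. \qed
\end{proof}

\begin{lemma}\label{lem:merge}
Suppose a partial computable function maps $u$ to a non-empty finite set $F_u$ and to integers $a_u(x)\ge \A(x)$ for $x\in F_u$. If the sets $F_u$ are pairwise disjoint, then for all $u$ in the domain,
$$\A(u)\le-\log\sum_{x\in F_u}2^{-a_u(x)}+O(1).$$
\end{lemma}

\begin{proof}
Let $N=\max_{x\in F_u}a_u(x)$. Consider the pairs $\langle x,r\rangle$ where $x\in F_u$ and $r$ is a string of length $N-a_u(x)$. Their number is $M=2^N\sum_{x\in F_u}2^{-a_u(x)}$.

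By disjointness we can compute $u$, and hence $|r|$, from $x$. Thus $\K(r|x)\le|r|+O(1)$, and this bound is partial computable in $x$. Lemma~\ref{lem:bounded} gives $\A(x,r)\le N+O(1)$. One partial computable function, the same for all $u$, sends these $M$ pairs to distinct strings of length $n=\langle u,M\rangle$. By stability and (\ref{eq:count}), $M\le 2^{N-\A(n)+O(1)}$. Hence $\A(u)\le \A(n)+O(1)\le N-\log M+O(1)$. \qed
\end{proof}

\begin{lemma}\label{lem:kraft}
We have $\sum_x2^{-\A(x)}<\infty$, $\ \K\le \A+O(1)$, and $\A(x,y)\le \A(x)+\A(y)+O(1)$.
\end{lemma}

\begin{proof}
If the sum diverged, we could compute consecutive intervals $F_0,F_1,\dots$ and stages $t_u$ with $\sum_{x\in F_u}2^{-\A_{t_u}(x)}\ge 2^u$. Lemma~\ref{lem:merge} would give $\A(u)\le -u+O(1)$, which is impossible. So the sum converges, and $\K\le\A+O(1)$ by the coding theorem.

For the last claim, stability lets us assume $y\le x$. Then $\K(y|x)\le 2x+O(1)$, so Lemma~\ref{lem:bounded} gives $\A(x,y)\le \A(x)+\K(y)+O(1)\le \A(x)+\A(y)+O(1)$. \qed
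\end{proof}

Lemma~\ref{lem:bounded} limits the length of a program but not the size of its output. One application therefore takes us from $u$ to numbers of busy beaver size, at a constant cost. We now iterate this. Each intermediate number is chosen computably from the target, so that no information is wasted on it.

\begin{lemma}\label{lem:climb}
There is an integer $c\ge1$ such that, whenever $\alpha^{(r)}(y)\le u$,
$$\A(u,y)\le \A(u)+\K(y|u)+c(r+1).$$
\end{lemma}

\begin{proof}
We show by induction on $r$ that, for a suitable $c_0$, if $\alpha^{(r)}(y)\le u$ and $w=\langle r,u\rangle$, then
\begin{equation}\label{eq:ind}
\A(w,y)\le \A(w)+\K(y|w)+c_0(r+1).
\end{equation}
For $r=0$ we have $y\le w$. So $\K(y|w)\le 2w+O(1)$, and Lemma~\ref{lem:bounded} applies.

Now suppose $\alpha^{(r+1)}(y)\le u$ and $w=\langle r+1,u\rangle$. By the definition of $\alpha$, some $v$ satisfies
$$\K(v)\le u\quad\text{and}\quad \alpha^{(r)}(y)\le v.$$
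Both conditions are c.e. Take the first $v$ found, so that $v$ is a partial computable function of $w$ and $y$. Put $k=\K(v|w)$, $u'=\langle v,k,w\rangle$ and $w'=\langle r,u'\rangle$.

A shortest program for $v$ given $w$ also yields $k$, so $\K(w'|w)\le k+O(1)\le w+O(1)$. By Lemma~\ref{lem:bounded} and stability,
$$\A(w')\le \A(w)+k+O(1).$$
By symmetry of information and the choice of $v$,
$$k+\K(y|w')\le \K(v,y|w)+O(1)\le \K(y|w)+O(1).$$
Since $\alpha^{(r)}(y)\le u'$, the induction hypothesis applies to $w'$. Therefore
\begin{align*}
\A(w,y)\le \A(w',y)+O(1)&\le \A(w')+\K(y|w')+c_0(r+1)+O(1)\\
&\le \A(w)+\K(y|w)+c_0(r+1)+O(1).
\end{align*}
The $O(1)$ terms depend neither on $r$ nor on $c_0$. So the induction goes through if $c_0$ is large enough.

The lemma follows from (\ref{eq:ind}). Indeed, $\A(u,y)\le\A(w,y)+O(1)$ and $\K(y|w)\le \K(y|u)+O(1)$, while $\A(w)\le \A(u)+2|r|+O(1)$ by Lemma~\ref{lem:kraft} and (\ref{eq:crude}). \qed
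\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
The lower bound is in Lemma~\ref{lem:kraft}. For the upper bound, apply Lemma~\ref{lem:climb} with $y=x$, $u=n_\alpha$ and $r=\alpha^*(x)$, and use stability. \qed
\end{proof}

\subsection{Relaxing the counting axiom}

Lemma~\ref{lem:bounded} has a constant error because the counting axiom is exact up to a constant factor. The next theorem shows that a small slack in that axiom allows a gap of the same order as deleting it.

\begin{theorem}\label{thm:slack}
\begin{itemize}
\item[(i)] If $\A$ satisfies stability and the length bound, then $\A(x)\le \K(x)+O(\log\log|x|)$ for all long enough $x$.
\item[(ii)] There is a function $\A$ satisfying axioms 1--3, $\sum_x2^{-\A(x)}<\infty$ and
$$\#\{x:|x|=n,\ \A(x)\le n+\A(n)-b\}=O\big(2^{n-b}\log^5(b+2)\big),$$
such that $\A(x)\ge \K(x)+\log\log|x|-O(1)$ for infinitely many $x$.
\end{itemize}
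\end{theorem}

\begin{proof}
(i) Applying the two axioms to a shortest plain description of $x$ gives $\A(x)\le \C(x)+\A(\C(x))+O(1)$. Using this twice, and then (\ref{eq:crude}), we get $\A(x)\le \C(x)+\C(\C(x))+O(\log\log|x|)$. It remains to apply Solovay's formula (see~\cite[Theorem 2]{Bau13}):
$$\K(x)=\C(x)+\C(\C(x))+O\big(\C(\C(\C(x)))+1\big).$$

(ii) Let $\varphi(k)=k+5|k|$. This function is increasing, and $\varphi(k+k')\le\varphi(k)+\varphi(k')+5$. Define
$$\A^0(x)=\varphi(\K(x|0)),\qquad \A^{i+1}(x)=1+\min_z\big\{|z|+\A^i(|z|)+\varphi(\K(x|z))\big\},$$
and let $\A=\min_i\A^i$. Then $\A$ is upper semicomputable, and the choice $z=x$ gives the length bound. Since $\sum_x2^{-\A^{i+1}(x)}\le\frac12\sum_m2^{-\A^i(m)}$, we have $\sum_x2^{-\A(x)}\le2$, and so $\K\le \A+O(1)$. From $\K(y|z)\le \K(x|z)+\K(y|x)+O(1)$ we get
\begin{equation}\label{eq:lip}
\A(y)\le \A(x)+\varphi(\K(y|x))+O(1).
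\end{equation}
This implies stability. It also implies that $\A(m)$ and $\A(m+h)$ differ by at most $3|h|+O(1)$.

Next we show that
\begin{equation}\label{eq:plain}
\C(x)+\A(\C(x))\le \A(x)+O(1).
\end{equation}
By the definition of $\A$, there is $z$ with $\A(x)\ge m+\A(m)+\varphi(k)-O(1)$, where $m=|z|$ and $k=\K(x|z)$. (If $\A(x)=\A^0(x)$, take $z=0$.) If $\C(x)=m-h$ with $h\ge0$, the left side of (\ref{eq:plain}) is at most $m+\A(m)-h+3|h|+O(1)\le m+\A(m)+O(1)$. Suppose instead that $\C(x)=m+h$. We can describe $x$ by a self-delimiting code for $k$, a $k$-bit program and $z$, so $h\le k+2|k|+O(1)$. The left side of (\ref{eq:plain}) is then at most $m+\A(m)+k+5|k|+O(1)$. This proves (\ref{eq:plain}).

For the counting bound, fix $n$ and $b$ such that the set to be counted is non-empty, and let $m$ be the largest value of $\C$ on it. If $m\le n-b$, the set has at most $2^{n-b+1}$ elements. Otherwise $n-b<m\le n+O(1)$, so $k=\K(n|m)$ is $O(\log(b+2))$. By (\ref{eq:plain}) and (\ref{eq:lip}),
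$$m+\A(m)\le n+\A(n)-b+O(1)\le n-b+\A(m)+k+5|k|+O(1).$$
The coding theorem, applied to $\nu(n|m)=2^{-m}\#\{x:|x|=n,\ \C(x)\le m\}$, shows that the set has $O(2^{m-k})$ elements. By the last display this is $O(2^{n-b}(k+1)^5)$, as required.

Finally, Bauwens and Shen~\cite[Corollary 6]{BS14} proved that there are infinitely many $x$ such that, with $n=|x|$,
$$\C(x)\ge n-O(1)\quad\text{and}\quad \K(x)\le n+\K(n)-\log\log n+O(1).$$
For these strings, (\ref{eq:plain}) gives $\A(x)\ge n+\A(n)-O(1)\ge n+\K(n)-O(1)\ge \K(x)+\log\log n-O(1)$. \qed
\end{proof}

\section{A description of the models}\label{sec:models}

Theorem~\ref{thm:upper} bounds the size of $\A-\K$. It does not say whether this difference can vary freely within the bound. We now show that it is almost monotone, and that up to a smaller error it is one of the functions considered by Taveneaux.

\begin{definition}
A function $\beta:\N\to\N$ is \emph{slow} if it is upper semicomputable, non-decreasing, and satisfies $\beta(n)\le\beta(\alpha(n))+O(1)$.
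\end{definition}

Each $c\,\alpha^*$ is slow, and iterating the inequality shows that each slow function is $O(\alpha^*+1)$. By the next lemma, the unbounded slow functions are exactly those with the properties listed at the start of the proof of~\cite[Theorem 3]{Tav11}. Its last claim is due to Taveneaux. The proof is in the appendix.

\begin{lemma}\label{lem:slow}
An upper semicomputable non-decreasing function $\beta$ is slow if and only if it satisfies the stability axiom and $\beta(x)=\beta(|x|)+O(1)$. In that case $\K+\beta$ is a model.
\end{lemma}

Our second main result is a converse.

\begin{theorem}\label{thm:class}
For every model $\A$ there is a slow function $\beta$ such that
$$\A(x)=\K(x)+\beta(x)+O\big(\log(\beta(x)+2)\big).$$
\end{theorem}

Fix a model $\A$, and write
$$\D(y)=\A(y)-\K(y),\qquad \D'(y)=\A(y,\K(y))-\K(y).$$
By Lemma~\ref{lem:kraft} and stability, $-O(1)\le \D\le \D'+O(1)$.

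For each $d$ we cut the integers into intervals, and try to match the weight $2^{-\A}$ of each interval with $2^{-d}$ times the weight of a batch of halting programs. If this succeeds, the outputs of these programs have $\D$ at most about $d$. If it gets stuck, so little weight remains that all later integers have $\D$ at least about $d$.

Formally, put $s_{d,-1}=0$ and $s_{d,0}=d$. When $s_{d,i}$ is defined and $i\ge0$, let
$$Q_{d,i}=P_{s_{d,i}}\setminus P_{s_{d,i-1}},\qquad w_{d,i}=\sum_{p\in Q_{d,i}}2^{-|p|},$$
and let $s_{d,i+1}$ be the least $t>s_{d,i}$, if there is one, such that
\begin{equation}\label{eq:close}
\sum_{s_{d,i}\le x<t}2^{-\A_t(x)}>2^{-d}w_{d,i}.
\end{equation}
Note that $\sum_iw_{d,i}\le1$, and that the list of terms $s_{d,i}\le t$ is computable from $d$ and $t$. Let $S_d=\sup_is_{d,i}$, which may be infinite. The relation $n\le S_d$ is c.e. We set $\alpha(\infty)=\infty$.

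\begin{lemma}\label{lem:above}
If $x\ge S_d$, then $\D(x)\ge d-2|d|-O(1)$.
\end{lemma}

\begin{proof}
Let $\nu_{d,i}(x)$ be the supremum of $2^{d-\A_t(x)}$ over all $t$ such that $s_{d,i}$ is defined, $s_{d,i}\le x<t$, and $s_{d,i+1}$ is undefined or larger than $t$. An empty supremum is $0$. The condition on $t$ is decidable, so $\nu_{d,i}$ is uniformly lower semicomputable. Inequality (\ref{eq:close}) fails for all these $t$, and $\A_t$ is non-increasing in $t$. Hence $\sum_x\nu_{d,i}(x)\le w_{d,i}$.

It follows that $\nu=\sum_{d,i}2^{-2|d|}\nu_{d,i}$ has total weight at most $\sum_d2^{-2|d|}=2$. If $x\ge S_d$, then $S_d$ is the last term of its sequence, and $\nu(x)\ge2^{d-2|d|-\A(x)}$. Now apply the coding theorem. \qed
\end{proof}

\begin{lemma}\label{lem:below}
If $y\le\alpha(S_d)$, then $\D'(y)\le d+2|d|+O(1)$.
\end{lemma}

\begin{proof}
For each $u=\langle d,i\rangle$ such that $s_{d,i+1}$ is defined, let $F_u$ consist of the pairs $\langle d,x\rangle$ with $s_{d,i}\le x<s_{d,i+1}$. These sets are disjoint. By Lemma~\ref{lem:kraft} and (\ref{eq:crude}), there is a constant $c_1$ with $\A(d,x)\le \A_{s_{d,i+1}}(x)+2|d|+c_1$. Lemma~\ref{lem:merge} and (\ref{eq:close}) give
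\begin{equation}\label{eq:block}
\A(d,i)\le d+2|d|-\log w_{d,i}+O(1)
\end{equation}
whenever $s_{d,i+1}$ is defined and $w_{d,i}>0$.

Let $p$ be a shortest program for $y$. Suppose first that $p\in Q_{d,i}$ for some $i$ such that $s_{d,i+1}$ is defined. By the coding theorem,
$$\K(p|d,i)\le|p|+\log w_{d,i}+O(1).$$
The right side is at most $\max_{q\in Q_{d,i}}|q|+O(1)$, which is partial computable in $\langle d,i\rangle$. So Lemma~\ref{lem:bounded} and (\ref{eq:block}) give $\A(p)\le|p|+d+2|d|+O(1)$. Since $\langle y,\K(y)\rangle$ is computable from $p$, the claim follows.

In the remaining case the sequence has a last term $s_{d,j}=S_d$, and $p\notin P_{s_{d,j-1}}$. The first $t$ with $p\in P_t$ exceeds $s_{d,j-1}$. So the number of $i\ge0$ with $s_{d,i}\le t$ is $j$ or $j+1$. Thus $S_d$ is computable from $p$, $d$ and one more bit, and
$$y\le\alpha(S_d)\le \K(y)+\K(d)+O(1)\le2|y|+2|d|+O(1).$$
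This forces $y\le d+O(1)$. By Lemma~\ref{lem:kraft} and (\ref{eq:crude}), $\A(y,\K(y))=O(|y|+1)$. Hence $\D'(y)\le y+O(1)\le d+O(1)$. \qed
\end{proof}

Together, the two lemmas say that a small value of $\D$ at one point forces small values at all points well below it.

\begin{lemma}\label{lem:mono}
Let $e\in\N$. If $\D(x)\le e$ and $y\le\alpha(x)$, then $\D(y)\le e+O(\log(e+2))$.
\end{lemma}

\begin{proof}
Take $d=e+3|e|+c_2$. If the constant $c_2$ is large enough, the lower bound in Lemma~\ref{lem:above} exceeds $e$, so $x<S_d$. Then $y\le\alpha(S_d)$, and Lemma~\ref{lem:below} applies. \qed
\end{proof}

We still need an upper bound on $\D$ beyond $\alpha(S_d)$. We use Lemma~\ref{lem:climb} to produce one distant point where $\D$ is small, and Lemma~\ref{lem:mono} to come back from it. From now on $c$ is the constant of Lemma~\ref{lem:climb}.

\begin{lemma}\label{lem:extend}
If $\alpha^{(r)}(y)\le S_d$, then $\D(y)\le d+cr+O(\log(d+r+2))$.
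\end{lemma}

\begin{proof}
If $S_d=\infty$, this follows from Lemma~\ref{lem:below}. Otherwise put $v=\alpha(S_d)$ and $u=\langle v,\K(v)\rangle$. The same lemma gives
$$\A(u)\le \K(v)+d+2|d|+O(1).$$
We may assume that $y$ exceeds any fixed constant. Let $z$ be the largest number with $\K(z)\le y$. Then $y<\alpha(z)\le y+O(1)$. Hence $\alpha^{(2)}(z)\le y$, and $\alpha^{(r+3)}(z)\le v\le u$. Put $x=\langle v,z\rangle$. By stability, Lemma~\ref{lem:climb} and symmetry of information,
\begin{align*}
\A(x)&\le \A(u)+\K(z|u)+cr+O(1)\\
&\le \K(v)+\K(z|v,\K(v))+d+2|d|+cr+O(1)\\
&= \K(x)+d+2|d|+cr+O(1).
\end{align*}
Since $y\le\alpha(z)\le\alpha(x)$, Lemma~\ref{lem:mono} completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:class}]
Define
$$\beta(y)=\min\{d+cr:\ \alpha^{(r)}(y)\le S_d\}.$$
The set is non-empty because $S_y\ge y$. The condition on $(d,r,y)$ is c.e.\ and stays true when $y$ decreases. So $\beta$ is upper semicomputable and non-decreasing. Replacing $r$ by $r+1$ shows that $\beta(y)\le\beta(\alpha(y))+c$. Thus $\beta$ is slow.

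Lemma~\ref{lem:extend} gives $\D(y)\le\beta(y)+O(\log(\beta(y)+2))$. For the lower bound, suppose $\beta(y)\ge1$ and let $d=\beta(y)-1$. By minimality $y>S_d$, so Lemma~\ref{lem:above} gives $\D(y)\ge\beta(y)-O(\log(\beta(y)+2))$. If $\beta(y)=0$, use $\D\ge-O(1)$. \qed
\end{proof}

\subsection{The logarithmic term}

One might expect every model to equal $\K+\beta+O(1)$ for a slow $\beta$. This fails even if $\beta$ is only required to be non-decreasing, and the error term of Theorem~\ref{thm:class} has the right order.

\begin{theorem}\label{thm:log}
There is a model $\A$ with the following property. For every non-decreasing $\beta:\N\to\N$, there are infinitely many $x$ such that $\A(x)$ and $\K(x)+\beta(x)$ differ by at least $\frac13\log(\beta(x)+\alpha^*(x))$.
\end{theorem}

The model will charge $\alpha^*(x)$ bits, as Taveneaux's does, but in return it supplies the number $\alpha^*(x)$ as a condition. This helps for strings that contain the number. We need strings for which it is of almost no help.

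\begin{lemma}\label{lem:hidden}
For every large $k$ there are $j\in[2^k,2^{k+1})$ and $x\ge j$ such that
$$\K(j)\ge k-1,\qquad\alpha^*(x)=j+O(1),\qquad \K(x)\le \K(x|j)+O(\log k).$$
\end{lemma}

\begin{proof}
Let $\Omega_t=\sum_{p\in P_t}2^{-|p|}$. We identify the limit $\Omega$ with its binary expansion. It is Martin-L\"of random, so by the ample excess lemma of Miller and Yu~\cite{MY08},
\begin{equation}\label{eq:ample}
\sum_n2^{n-\K(\Omega\uh n)}<\infty.
\end{equation}

For a string $\tau$, let $t(\tau)$ be the least $t>|\tau|$ with $\Omega_t>0.\tau$, if there is one. We read an infinite sequence $X$ in rounds, by setting
$$\ell_0(X)=0,\qquad \ell_{i+1}(X)=t(X\uh\ell_i(X)).$$
Let $E_i$ be the set of strings $X\uh\ell_i(X)$, over all $X$ for which $\ell_i(X)$ is defined. The length of each round is computed from bits already read. So the sets $E_i$ are prefix-free and uniformly c.e., and
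\begin{equation}\label{eq:rounds}
\K(\tau|i)\le|\tau|+O(1)\quad\text{for }\tau\in E_i.
\end{equation}
The numbers $b_i=\ell_i(\Omega)$ are all defined and strictly increasing. We check in the appendix that
\begin{equation}\label{eq:levels}
\alpha^*(b_i)=i+O(1),\qquad\text{and}\qquad b_{i+1}\ge2b_i\ \text{ for large }i.
\end{equation}
The string $x$ will be read in $J=2^{k+1}$ rounds, but will follow $\Omega$ for only $j$ of them. Describing it then needs the simple number $J$, while its size is governed by $j$.

\emph{Choice of $j$.} By the coding theorem,
$$2^{-k}\sum_{2^k\le j<J}2^{-\K(\tau|j)}=O\big(2^{-\K(\tau|k)}\big)=O\big(k^22^{-\K(\tau)}\big).$$
By (\ref{eq:ample}), the average over $j$ of $\sum_n2^{n-\K(\Omega\uh n|j)}$ is therefore $O(k^2)$. At least $2^{k-1}$ values of $j$ give at most twice the average, and one of them has $\K(j)\ge k-1$. Fix this $j$. Then
\begin{equation}\label{eq:indep}
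\K(\Omega\uh n\,|\,j)\ge n-O(\log k)\quad\text{for all }n.
\end{equation}

\emph{Leaving $\Omega$.} Let $\rho=\Omega\uh b_j$, and let $h$ be such that $\rho0^h1$ is a prefix of $\Omega$. Since $\rho\in E_j$, (\ref{eq:rounds}) gives $\K(\rho0^h1|j)\le b_j+2|h|+O(1)$. By (\ref{eq:indep}), $h=O(\log k)$. Put $\sigma=\rho0^{h+1}$. As $b_j\ge j\ge 2^k$, we have $|\sigma|\le 2b_j\le b_{j+1}$ for large $k$.

Let $X$ extend $\sigma$. Then $\ell_i(X)=b_i$ for $i\le j+1$. Every prefix $\tau$ of $X$ satisfies
$$0.\tau\le0.\rho0^h1\le 0.(\Omega\uh b_{j+1})<\Omega_{b_{j+2}},$$
so $t(\tau)\le\max(|\tau|+1,b_{j+2})$. Thus $\ell_J(X)$ is defined. Since $j<J\le2j$, we get
$$b_{j+1}\le\ell_J(X)\le b_{j+2}+J\le b_{j+3}.$$
Let $G\subseteq E_J$ be the set of strings $X\uh\ell_J(X)$ with $X$ extending $\sigma$. These strings extend $\sigma$, and $\sum_{x\in G}2^{-|x|}=2^{-|\sigma|}$. Each $x\in G$ satisfies $x\ge j$. By Lemma~\ref{lem:slow} and (\ref{eq:levels}), it also satisfies $\alpha^*(x)=\alpha^*(|x|)+O(1)=j+O(1)$.

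\emph{Choice of $x$.} For $\tau\in E_i$, let $\nu(\tau|i)$ be the sum of $2^{-\K(x|i)}$ over all extensions $x$ of $\tau$, and let $\nu(\tau|i)=0$ for $\tau\notin E_i$. Since $E_i$ is prefix-free and c.e., the coding theorem applies to $\nu$. With (\ref{eq:indep}) it gives
$$\sum_{x\in G}2^{-\K(x|j)}\le\nu(\rho|j)\le 2^{-b_j+O(\log k)}=2^{O(\log k)}\sum_{x\in G}2^{-|x|}.$$
So some $x\in G$ has $\K(x|j)\ge|x|-O(\log k)$. On the other hand, (\ref{eq:rounds}) gives $\K(x)\le|x|+\K(J)+O(1)=|x|+O(\log k)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:log}]
Let
$$\A(x)=\min\{j+\K(x|j):\ j\ge\alpha^*(x)\}.$$
This function is upper semicomputable. Replacing the condition $j$ by $j+h$ changes $\K(x|j)$ by at most $2|h|+O(1)$. Hence
\begin{equation}\label{eq:formula}
\A(x)=j+\K(x|j)+O(1)\quad\text{whenever }j=\alpha^*(x)+O(1).
\end{equation}
Let $f$ be partial computable. By Lemma~\ref{lem:slow} there is $c_f$ such that $j=\alpha^*(x)+c_f$ is at least $\alpha^*(f(x))$. Then $\A(f(x))\le j+\K(f(x)|j)\le \A(x)+O(1)$, which is stability. By the same lemma, (\ref{eq:formula}) holds with $j=\alpha^*(n)$ both for $n$ and for all strings of length $n$. So axioms 3 and 4 follow from those for $\K(\cdot|j)$, and $\A$ is a model.

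Take $k,j,x$ as in Lemma~\ref{lem:hidden}, and let $x'=\langle j,x\rangle$. Since $j\le x$, the number $x'$ lies between $x$ and a computable function of $x$. So $\alpha^*(x')=j+O(1)$, and by (\ref{eq:formula}) both $\A(x)$ and $\A(x')$ equal $j+\K(x|j)+O(1)$. As $k-1\le\K(j)\le 2k+O(1)$,
$$\K(x')=\K(j)+\K(x|j,\K(j))+O(1)\ge k+\K(x|j)-O(\log k).$$
For $\D=\A-\K$ we obtain
$$\D(x)=j+O(\log k),\qquad \D(x')\le j-k+O(\log k).$$

Let $\beta$ be non-decreasing, so that $\beta(x)\le\beta(x')$. For some $y\in\{x,x'\}$, the numbers $\D(y)$ and $\beta(y)$ then differ by at least $k/2-O(\log k)$. If $\beta(y)\le4j$, this suffices for large $k$, because $\log(\beta(y)+\alpha^*(y))\le k+O(1)$. If $\beta(y)>4j$, then $\D(y)$ and $\alpha^*(y)$ are at most $\beta(y)/2$ for large $k$. The difference is then at least $\beta(y)/2$, which also suffices. Since $y\ge2^k$, we get infinitely many points. \qed
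\end{proof}

Theorems~\ref{thm:class} and~\ref{thm:log} determine the order of the error term, but not the best constant in front of the logarithm. We do not know this constant, nor a description of the models with $O(1)$ precision.

\section*{Appendix}

\subsection*{Slow functions}

\begin{proof}[of Lemma~\ref{lem:slow}]
Suppose that $\beta$ is slow, and let $f$ be partial computable. For all large $x$ in its domain, $\alpha(f(x))\le \K(x)+O(1)\le x$. So $\beta(f(x))\le\beta(\alpha(f(x)))+O(1)\le\beta(x)+O(1)$. For large $x$ we also have $\alpha(x)\le \K(0^{|x|+1})\le|x|$. So $\beta(|x|)\le\beta(x)\le\beta(|x|)+O(1)$.

Conversely, suppose that $\beta$ has these two properties. Given $n$, choose a program $p$ of length $\alpha(n)$ with $\U(p)>n$. Then
$$\beta(n)\le\beta(\U(p))\le\beta(p)+O(1)\le\beta(|p|)+O(1)=\beta(\alpha(n))+O(1).$$

Finally, $\K+\beta$ satisfies axioms 1 and 2 because both terms do. It inherits axioms 3 and 4 from $\K$, since $\beta(x)=\beta(n)+O(1)$ for all $x$ of length $n$. \qed
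\end{proof}

\subsection*{The numbers $b_i$}

We prove (\ref{eq:levels}). Let $T(n)=t(\Omega\uh n)$, so that $b_{i+1}=T(b_i)$. We have the standard estimates
$$n-O(1)\le\alpha(T(n))\le n+2|n|+O(1).$$
The upper bound holds because $T(n)$ is computable from $\Omega\uh n$. For the lower bound, note that $\Omega-\Omega_{T(n)}<2^{-n}$, so $P_{T(n)}$ contains all halting programs of length at most $n$. From any $m>T(n)$ we can compute the first string that is not the output of a program in $P_m$. That string has complexity greater than $n$, so $\K(m)\ge n-O(1)$.

The lower bound and $\alpha(m)\le2|m|+O(1)$ imply that $b_{i+1}\ge2b_i$ for large $i$. The definition of $\alpha$ gives $\alpha(2m)\le\alpha(m)+O(1)$. Hence, for large $i$,
$$\alpha(2b_{i+1})\le2b_i\qquad\text{and}\qquad\alpha(\lceil b_{i+1}/2\rceil)\ge\lceil b_i/2\rceil.$$
Since $\alpha^*(m)=\alpha^*(\alpha(m))+1$ for $m>n_\alpha$, induction on $i$ gives $\alpha^*(2b_i)\le i+O(1)$ and $\alpha^*(\lceil b_i/2\rceil)\ge i-O(1)$. As $\alpha^*$ is non-decreasing, $\alpha^*(b_i)=i+O(1)$. \qed

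\end{document}
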